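# Safety-Critical Control with Bounded Inputs via Worst-Case Backup Flows: A Sharp Threshold for the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter designed on a reduced order model must respect input bounds and tolerate the model's discrepancy from the actual system. Robust backup set methods typically surround a nominal prediction with a conservative tube, whereas grid-based reachability scales poorly. This paper determines when both drawbacks can be avoided. Given Lipschitz backup dynamics and a robust backup set, we formulate always feasible constraints that keep the full order system in the exact set from which the backup maneuver survives every discrepancy within a norm bound. Under global smoothness bounds and one scalar Riccati condition, this set is kept invariant, with arbitrarily little conservatism, using a number of trajectory predictions that is independent of the state dimension. For constant discrepancy bounds, the condition is sharp in the worst case. If it is strictly violated and the assumed lower and upper expansion rates differ, then distinguishing a robustly safe state from one that no controller can save may take exponentially many evaluations of the safety function.

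## I. INTRODUCTION

Controllers for robots and vehicles are commonly designed on a reduced order model (ROM), whose commands are then tracked by the full order system (FOS). Control barrier functions (CBFs) [2] can make the ROM safe, and the backup set method [3] accommodates input bounds. Imperfect tracking, however, may invalidate these guarantees. Molnar and Ames [1] addressed this by combining backup sets with input-to-state safety [4]. Their main theorem keeps the FOS near the safe set, provided that a controller satisfying certain robustified constraints exists. They left the construction of feasible and provably safe controllers open.

Most subsequent approaches tighten the constraints along a single predicted trajectory. Disturbance-robust backup CBFs [5] use a tube of balls, without guaranteeing feasibility. Related methods incorporate uncertainty estimators [6], adaptation [7] and output feedback [8], the last with a proof that safe inputs exist. Robust dynamic safety margins [9] are feasible for prestabilized systems and rely on Lyapunov or contraction estimates. In general, such estimates exclude states from which the backup maneuver would succeed.

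Other approaches target the true worst case. Hamilton–Jacobi methods [10] compute it on a state space grid. Closest to this paper, robust policy CBFs [11] use the worst-case value of a fixed policy, but approximate it by sampling disturbances, which does not guarantee robustness. Convex hulls of reachable sets can be described by Pontryagin extremals indexed by a sphere [12], and recovering entire reachable sets from independent samples requires exponentially many samples [13]. This leaves the question of when a filter can use the true worst case with both formal guarantees and scalable computation.

We make three contributions. First, assuming globally Lipschitz backup dynamics and a robust backup set, we replace the constraints of [1] with always feasible ones. They yield exact safety on the full worst-case backup set, and input-to-state safety if the discrepancy bound is moderately exceeded. Second, under smoothness bounds and a Riccati condition, we obtain the same guarantees with finitely many constraints and a dimension-independent number of predictions. Third, for constant discrepancy bounds and distinct expansion rates, we prove an exponential query lower bound as soon as that condition is strictly violated. The first contribution builds on ideas from [11], [14]. To our knowledge, the dimension-independent filter and its matching threshold are new.

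## II. BACKUP SETS AND REDUCED ORDER MODELS

Norms are Euclidean or induced, gradients are columns, and $[r]_+=\max\{r,0\}$.

### A. Backup Set Method

Consider the ROM $\dot x=f(x)+g(x)u$, with state $x\in\mathbb R^n$, input $u$ in a convex set $\mathcal U\subseteq\mathbb R^m$, and locally Lipschitz $f,g$. Continuously differentiable functions $h,h_{\rm b}$ define the safe set $\mathcal S=\{h\ge0\}$ and the backup set $\mathcal S_{\rm b}=\{h\ge0,\ h_{\rm b}\ge0\}$. A locally Lipschitz backup controller $k_{\rm b}:\mathbb R^n\to\mathcal U$ gives the vector field $f_{\rm b}=f+gk_{\rm b}$, with flow $\phi_{\rm b}$. Throughout the paper, $f_{\rm b}$ is continuously differentiable and $\|Df_{\rm b}\|\le L_1$.

For a horizon $T>0$, the backup set method keeps the state in:
$$\mathcal S_{\rm I}=\{x:\ h(\phi_{\rm b}(\theta,x))\ge0\ \ \forall\theta\in[0,T],\ \ h_{\rm b}(\phi_{\rm b}(T,x))\ge0\}.$$

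### B. Input-to-State Safety of the Full Order System

Let the FOS with its tracking controller be $\dot X=F(X)+G(X)K(X,u)$. Let $x=P(X)$ with continuously differentiable $P$, and let $\mathcal C=\{X:h(P(X))\ge0\}$. We consider measurable, locally bounded inputs and absolutely continuous solutions, which, as in [1], are taken to exist for all $t\ge0$. The discrepancy $d$ is defined by:
$$\dot x=f(x)+g(x)u+d=f_{\rm b}(x)+v+d,\qquad v=g(x)\big(u-k_{\rm b}(x)\big).\tag{1}$$

**Assumption 1.** There exist $A,B\ge0$ and $\lambda>0$ such that $\|d(t)\|^2\le A\mathrm e^{-\lambda t}+B$.

The result that we improve is the following, where $h_\theta=h(\phi_{\rm b}(\theta,\cdot))$.

**Theorem 1** ([1, Thm. 4]). *Let Assumption 1 hold, $\sigma,\sigma_{\rm b}>0$ and $0<\gamma,\gamma_{\rm b}<\lambda$. Suppose a locally Lipschitz $k:\mathbb R^n\to\mathcal U$ satisfies:*
$$\nabla h_\theta^\top(f+gk)\ge-\gamma h_\theta+\sigma\|\nabla h_\theta\|^2,\quad\forall\theta\in[0,T],\tag{2}$$
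*on the set where $h_\theta\ge-B/(4\sigma\gamma)$ for all $\theta$. Then the inequalities:*
$$h_\theta(P(X))\ge\frac{A\mathrm e^{-\lambda t}}{4\sigma(\lambda-\gamma)}-\frac{B}{4\sigma\gamma},\quad\forall\theta\in[0,T],$$
*define a forward invariant set. Here each of the three families of inequalities also includes its analog for $h_{\rm b}(\phi_{\rm b}(T,\cdot))$, with $\sigma_{\rm b},\gamma_{\rm b}$.*

For $B>0$, this invariant set need not lie in $\mathcal C$. Moreover, (2) may be infeasible for every $\sigma>0$; see Example 1.

## III. WORST-CASE BACKUP SET METHOD

### A. Safety with Guaranteed Feasibility

Choose a nonincreasing Lipschitz *design bound* $\rho:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. Assumption 1 corresponds to $\rho(t)=\sqrt{A\mathrm e^{-\lambda t}+B}$. A measurable signal $\delta$ is *admissible at time $t$* if $\|\delta(s)\|\le\rho(t+s)$. Let $\phi^\delta(s,x)$ solve $\xi'=f_{\rm b}(\xi)+\delta(s)$, $\xi(0)=x$, and define:
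$$H(t,\theta,x)=\min_{\delta\text{ admissible at }t}h\big(\phi^\delta(\theta,x)\big).\tag{3}$$
The minimum exists by Filippov's theorem [22], since the velocity sets are convex and compact and $f_{\rm b}$ is globally Lipschitz. Grönwall's inequality shows that $H$ is locally Lipschitz. To compare two values of $t$, one projects $\delta$ onto the corresponding admissible balls.

A *worst-case gradient* is $a=\nabla_x h(\phi^\delta(\theta,x))$, computed with any one minimizer $\delta$ held fixed. Define $H_{\rm b}$ and $a_{\rm b}$ in the same way from $h_{\rm b}$, and let:
$$\mathcal H(t,x)=\min\Big\{\min_{\theta\in[0,T]}H(t,\theta,x),\ H_{\rm b}(t,T,x)\Big\},\qquad \mathcal C_{\rm R}(t)=\{X:\mathcal H(t,P(X))\ge0\}.$$
The set $\mathcal C_{\rm R}(t)\subseteq\mathcal C$ consists of exactly those states from which every admissibly perturbed backup trajectory stays safe and ends in $\mathcal S_{\rm b}$. For constant $\rho$, it contains the states certified by the tubes of [5].

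**Assumption 2.** Write $\mathcal Dh=\nabla h^\top f_{\rm b}-\rho(T)\|\nabla h\|$. There exist $\eta,\gamma_{\rm b},\Lambda>0$ such that:
$$\begin{aligned}-\eta\le h_{\rm b}\le0&\implies\mathcal Dh_{\rm b}\ge-\gamma_{\rm b}h_{\rm b},\\ -\eta\le h\le0,\ \ h_{\rm b}\ge-\eta&\implies\mathcal Dh\ge-\gamma_{\rm b}h.\end{aligned}$$
Furthermore, $\|\nabla h\|\le\Lambda$ where $-\eta\le h\le0$, and likewise for $h_{\rm b}$.

This is a differential counterpart of the robust invariance of $\mathcal S_{\rm b}$ assumed in [5]. For any $\gamma>0$, and with $v$ as in (1), we impose:
$$\begin{aligned}a(t,\theta,x)^\top v&\ge-\gamma[H(t,\theta,x)]_+,\quad\forall\theta\in[0,T],\\ a_{\rm b}(t,T,x)^\top v&\ge-\gamma[H_{\rm b}(t,T,x)]_+.\end{aligned}\tag{4}$$
For nominal flows, removing the backup drift from the constraints is due to [14], and clipping the gains appears in [15]. Although $H$ may be nonsmooth, its evolution can be bounded as follows.

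**Lemma 1.** *Along any solution of (1), for each fixed $\tau$ and almost every $t>0$ with $0<\tau-t<T$:*
$$\tfrac{\rm d}{{\rm d}t}H(t,\tau-t,x(t))\ge a^\top v-\|a\|\,[\|d\|-\rho(t)]_+.\tag{5}$$
*Moreover, for almost every $t>0$:*
$$\tfrac{\rm d}{{\rm d}t}H(t,T,x(t))\ge a^\top v-\|a\|\,[\|d\|-\rho(t)]_++\mathcal Dh(y).\tag{6}$$
*Here $a$ and $y$ are the gradient and the endpoint associated with any minimizer of the respective problem (3). The same holds for $H_{\rm b}$.*

The lemmas are proved in the Appendix.

**Theorem 2.** *Let Assumption 2 hold. The input $u=k_{\rm b}(x)\in\mathcal U$ satisfies (4) at every $(t,x)$. Furthermore, if $X(0)\in\mathcal C_{\rm R}(0)$ and the input satisfies (4) for almost every $t$, then:*

1. *If $\|d(t)\|\le\rho(t)$ for almost every $t$, then $X(t)\in\mathcal C_{\rm R}(t)\subseteq\mathcal C$ for all $t\ge0$.*
2. *More generally, if the quantity:*
$$c(t)=\Lambda\mathrm e^{L_1T}\int_0^t\mathrm e^{-\gamma_{\rm b}[t-T-s]_+}\,[\|d(s)\|-\rho(s)]_+\,{\rm d}s$$
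*is less than $\eta$ for all $t$, then $h(P(X(t)))\ge-c(t)$ for all $t\ge0$.*

*Proof.* Feasibility holds because $k_{\rm b}$ gives $v=0$. The rest of the proof uses only the following consequence of (4):
$$-\eta<H(t,\theta,x)<0\implies a^\top v\ge0,\qquad -\eta<H_{\rm b}(t,T,x)<0\implies a_{\rm b}^\top v\ge0.\tag{7}$$

We need a comparison principle. Let $w,z$ be absolutely continuous, with $0\le z<\eta$ and $\dot z=-\gamma_0z+b$ for some $\gamma_0\ge0$. Suppose $w\ge-z$ initially, and $\dot w\ge-\gamma_0w-b$ almost everywhere on $\{-\eta<w<0\}$. Then $w\ge-z$ at all later times. Indeed, otherwise there is an interval that starts with $w+z=0$ and on whose interior $-\eta<w<-z$. On it, $\dot w+\dot z\ge-\gamma_0(w+z)\ge0$, which is a contradiction.

Let $b=\Lambda\mathrm e^{L_1T}[\|d\|-\rho]_+$ and $c_1(t)=\int_0^t\mathrm e^{-\gamma_{\rm b}(t-s)}b(s)\,{\rm d}s\le c(t)$. In the cases listed in (7), the gradients have norm at most $\Lambda\mathrm e^{L_1T}$. Thus (6), (7), Assumption 2 and the comparison principle give $H_{\rm b}(t,T,x(t))\ge-c_1(t)$.

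Consequently, every admissible endpoint $y=\phi^\delta(T,x(t))$ satisfies $h_{\rm b}(y)>-\eta$. The second implication of Assumption 2 therefore applies, and the same argument gives $H(t,T,x(t))\ge-c_1(t)$.

Finally, fix $\tau\ge0$, and let $t_0=[\tau-T]_+$ and $w(t)=H(t,\tau-t,x(t))$. The previous bound, or the initial condition if $t_0=0$, gives $w(t_0)\ge-c_1(t_0)$. By (5), (7) and comparison with $\gamma_0=0$:
$$w(t)\ge-c_1(t_0)-\int_{t_0}^tb(s)\,{\rm d}s\ge-c(\tau),\quad\forall t\in[t_0,\tau].$$
Setting $t=\tau$ proves the second statement. If $b=0$, setting $\tau=t+\theta$ and using the bound on $H_{\rm b}$ proves the first. ∎

**Remark 1.** In place of the feasibility hypothesis of Theorem 1, we use Assumption 2 and the bound $L_1$. In return, safety is exact for $B>0$, and $\gamma<\lambda$ is not needed. If $A,B,\lambda$ are unknown, one may take $\rho=0$. The violation is then at most $\Lambda\mathrm e^{L_1T}(T+1/\gamma_{\rm b})\sqrt{A+B}$, provided this is less than $\eta$.

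### B. Dimension-Independent Implementation

Each constraint in (4) involves the *global* solution of a generally nonconvex optimal control problem. We now give conditions under which it can be found efficiently.

**Assumption 3.** There exist $L_2\ge0$, $\kappa>0$ and expansion rates $-L_1\le\ell_-\le\ell_+\le L_1$ such that:

- $\ell_-\|z\|^2\le z^\top Df_{\rm b}(y)z\le\ell_+\|z\|^2$ for all $y,z$, and $Df_{\rm b}$ is $L_2$-Lipschitz;
- $\nabla h$ is $\kappa$-Lipschitz and $\|\nabla h\|\ge1$ where $|h|\le\eta$, and likewise for $h_{\rm b}$.

Any positive lower bound on the gradients can be scaled to one. Consider the scalar Riccati equation:
$$Z'=\rho(s)+(2\ell_+-\ell_-)Z+L_2Z^2,\qquad Z(0)=0.\tag{8}$$
Our key condition is that its solution exists on $[0,T]$ and:
$$\kappa Z(s)<1,\quad\forall s\in[0,T].\tag{9}$$
For constant $\rho>0$, separation of variables shows that (9) is equivalent to:
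$$T<T^*=\int_0^{1/\kappa}\frac{{\rm d}z}{\rho+(2\ell_+-\ell_-)z+L_2z^2},\tag{10}$$
where $T^*=\infty$ if the denominator vanishes somewhere on $[0,1/\kappa]$.

Geometrically, (9) makes the reachable sets of the perturbed backup system more curved than the boundary of the safe set. Convexity arguments of this kind originate in [17]. The combination $2\ell_+-\ell_-$ appears in [18] for images of balls under flows, and strong convexity of such images is studied in [19].

Fix $(t,\theta,x)$, and let $\Pi(p)=p/\max\{1,\|p\|\}$. Given a continuous function $\nu$ from $[0,\theta]$ to the closed unit ball, a *sweep* solves one equation forward and one backward:
$$\begin{aligned}\xi'&=f_{\rm b}(\xi)-\rho(t+s)\nu(s),&\xi(0)&=x,\\ p'&=-Df_{\rm b}(\xi)^\top p,&p(\theta)&=\nabla h(\xi(\theta)).\end{aligned}\tag{11}$$
It returns the *outputs* $h(\xi(\theta))$ and $p(0)$, and the update:
$$(\Sigma\nu)(s)=\Pi\big(\mathrm e^{-\ell_-(\theta-s)}p(s)\big).$$
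This is a variant of the classical method of successive approximations, whose contractivity is analyzed in [16]. The scaling and the projection are what give global convergence throughout the range (9), even if $h$ has critical points.

Let $\Delta=T/N_{\rm c}$ and $\theta_i=i\Delta$ for $i=0,\dots,N_{\rm c}$. For each $\theta_i$, perform $N_{\rm s}\ge1$ sweeps starting from $\nu=0$, and call the last outputs $\bar H_i,\bar a_i$. Do the same for $h_{\rm b}$ with horizon $T$, using the index $i={\rm b}$. Let $\mathcal I=\{0,\dots,N_{\rm c},{\rm b}\}$.

To bound the error, let $Z_q$ solve (8) with $\rho/q$ in place of $\rho$. By (9) and continuous dependence, we can fix $q\in(0,1)$ such that $\kappa Z_q\le1$ on $[0,T]$. Define:
$$\begin{gathered}\omega=\ell_+-\ell_-,\quad E=\mathrm e^{L_1T},\quad\bar Y=\mathrm e^{(\omega+L_2/\kappa)T},\quad C_1=E\big(\|f_{\rm b}(x)\|+\rho(0)\big),\\ C_2=\max\{\|\nabla h(x)\|,\|\nabla h_{\rm b}(x)\|\}+\kappa TC_1,\quad C_3=C_2+E(\kappa+L_2TEC_2),\end{gathered}$$
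$$\varepsilon(x)=\frac{C_3\bar Y}{\kappa}\Big(q^{N_{\rm s}}+\frac{2L_1+\kappa C_1}{1-q}\,\Delta\Big)+(C_1C_3+L_1E^2C_2)\Delta.\tag{12}$$

**Lemma 2.** *Under Assumption 3 and (9), $\Sigma$ has a unique fixed point. Its outputs $\hat H(t,\theta,x)$ and $\hat a(t,\theta,x)$ are continuous in $\theta$, and:*
$$|\theta-\theta_i|\le\Delta\implies|\bar H_i-\hat H|+\|\bar a_i-\hat a\|\le\varepsilon(x).$$
*The same holds for $h_{\rm b}$, with $\theta_{\rm b}=T$.*

The next lemma shows that the fixed point is the global worst case wherever this matters for safety. Let $\operatorname{sat}$ denote the projection of $\mathbb R$ onto $[-\eta,\eta]$.

**Lemma 3.** *Under Assumption 3 and (9), $\operatorname{sat}\hat H=\operatorname{sat}H$. If $|H|\le\eta$, then $\hat H=H$ and every worst-case gradient equals $\hat a$. The same holds for $h_{\rm b}$.*

We may now replace (4) by finitely many convex constraints:
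$$\bar a_i^\top v-\varepsilon\|v\|\ge-\gamma[\bar H_i-\varepsilon]_+,\quad\forall i\in\mathcal I.\tag{13}$$
Given a locally Lipschitz desired controller $k_{\rm d}:\mathbb R^n\to\mathcal U$, one may minimize $\|u-k_{\rm d}\|$ subject to (13). Alternatively, one may interpolate between $k_{\rm b}$ and $k_{\rm d}$, following the idea of [20]. With $v_{\rm d}=g(k_{\rm d}-k_{\rm b})$, let:
$$k=k_{\rm b}+\mu\,(k_{\rm d}-k_{\rm b}),\qquad\mu=\min\Big\{1,\ \min_{i\in\mathcal I}\frac{\gamma[\bar H_i-\varepsilon]_+}{\varepsilon+[\varepsilon\|v_{\rm d}\|-\bar a_i^\top v_{\rm d}]_+}\Big\}.\tag{14}$$

The following is our main result.

**Theorem 3.** *Let Assumptions 2 and 3 and condition (9) hold. Then, for all $N_{\rm s},N_{\rm c}\ge1$ and $\gamma>0$:*

1. *The constraints (13) are feasible in $\mathcal U$ at every $(t,x)$, and both conclusions of Theorem 2 hold with (13) in place of (4).*
2. *The controller (14) takes values in $\mathcal U$, satisfies (13), and is locally Lipschitz in $(t,x)$. It equals $k_{\rm d}$ whenever:*
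$$\mathcal H(t,x)\ge\varepsilon+\big(\varepsilon+(\varepsilon+EC_2)\|v_{\rm d}\|\big)/\gamma.\tag{15}$$
3. *The worst-case margin is recovered as $|\operatorname{sat}(\min_i\bar H_i)-\operatorname{sat}\mathcal H(t,x)|\le\varepsilon$. A prescribed accuracy $\varepsilon$ takes $O(\varepsilon^{-1}\log\varepsilon^{-1})$ sweeps, each of which evaluates $h$ (or $h_{\rm b}$) and its gradient at one point. The implied constant depends on the constants in (12), but not on $n$.*

*Proof.* The input $k_{\rm b}$ satisfies (13). Suppose $-\eta<H(t,\theta,x)<0$, and choose $i$ with $|\theta-\theta_i|\le\Delta$. Lemmas 2 and 3 give $\bar H_i<\varepsilon$ and $\|\bar a_i-a\|\le\varepsilon$. Hence (13) implies $a^\top v\ge\bar a_i^\top v-\varepsilon\|v\|\ge0$. The terminal constraint is handled identically. This establishes (7), which is all that the proof of Theorem 2 requires of the input.

The controller (14) lies in $\mathcal U$ by convexity. For $v=\mu v_{\rm d}$:
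$$\bar a_i^\top v-\varepsilon\|v\|\ge-\mu[\varepsilon\|v_{\rm d}\|-\bar a_i^\top v_{\rm d}]_+\ge-\gamma[\bar H_i-\varepsilon]_+.$$
By Grönwall's inequality, the update and outputs of a sweep are locally Lipschitz in $(t,x,\nu)$. Hence $\bar H_i$ and $\bar a_i$ are locally Lipschitz in $(t,x)$. So is $k$, because $\varepsilon$ is positive and locally Lipschitz. Each $\bar H_i$ results from an admissible signal, so $\bar H_i\ge\mathcal H$. Together with $\|\bar a_i\|\le EC_2$, shown in the proof of Lemma 2, this gives $\mu=1$ under (15).

The estimate in the third statement follows from Lemmas 2 and 3, since $\operatorname{sat}$ is nondecreasing and 1-Lipschitz. There are $(N_{\rm c}+2)N_{\rm s}$ sweeps, and by (12) it suffices to take $N_{\rm s}=O(\log\varepsilon^{-1})$ and $N_{\rm c}=O(\varepsilon^{-1})$. ∎

**Remark 2.** Limiting the number of sweeps and constraints affects where the filter intervenes, but it affects neither feasibility nor the invariant set. By (15), any state with $\mathcal H>0$ is free of intervention once $N_{\rm s}$, $N_{\rm c}$ and $\gamma$ are large enough. The first sweep uses the nominal backup flow, and each further sweep reduces the truncation term in (12) by the factor $q$.

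Condition (9) does not require contracting backup dynamics, although contraction helps. For instance, $\ell_-=-1.1$, $\ell_+=-0.9$, $L_2=0.1$ and $\kappa=1$ give $T^*=\infty$ for all $0<\rho\le0.6$.

**Example 1** (Braking). Consider $\dot x_1=x_2+d_1$, $\dot x_2=u+d_2$ with $|u|\le1$. Let $h=-x_1$, $h_{\rm b}=-x_2-v_0$, $k_{\rm b}=-1$ and $T\ge v_0>0$. The origin lies in $\mathcal S_{\rm I}$, and there (2) with $\theta=0$ reads $0\ge\sigma$. Thus no choice of gains makes Theorem 1 applicable.

Now take a constant $\rho<\min\{1,v_0\}$. Since $\mathcal Dh_{\rm b}=1-\rho$ and $\mathcal Dh=-x_2-\rho$, Assumption 2 holds for small $\eta$. Assumption 3 holds with $L_2=0$ and arbitrarily small $\kappa$, so Theorem 3 applies for every such $T$. Explicitly:
$$H=-x_1-x_2\theta+\frac{\theta^2}2-\rho\int_0^\theta\sqrt{1+s^2}\,{\rm d}s,\qquad H_{\rm b}=-x_2-v_0+(1-\rho)T.$$
For a given discrepancy, no input produces a smaller $x_1$ than full braking. Hence, among the states with $x_2\le(1-\rho)T-v_0$, the filter keeps safe every state that any controller could keep robustly safe.

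### C. Sharpness of the Threshold

We now show that (10) cannot be relaxed by choosing another algorithm. A *query* at a point reveals the germ of $h$ there, including its value and gradient. All other problem data are known, and all other computation is free.

**Theorem 4.** *Fix constants $L_1,L_2,\kappa$ and $\ell_-<\ell_+$ as in Assumption 3, a constant $\rho>0$, and $T>T^*$. There exists $\varepsilon_0>0$ such that, for every $n\ge3$, there are a ROM with bounded inputs, $k_{\rm b}$, $h_{\rm b}$, a state $x^\circ$, and safety functions $h^0$ and $h^e$, with $e$ in a finite set $\mathcal E$, with the following properties:*

1. *Each safety function satisfies Assumptions 2 and 3. The constants in these assumptions, and $C_1,C_2,C_3$ at $x^\circ$, do not depend on $n$.*
2. *For $h^0$, we have $\mathcal H(0,x^\circ)=\varepsilon_0$, so $k_{\rm b}$ is robustly safe from $x^\circ$.*
3. *For each $h^e$, we have $\mathcal H(0,x^\circ)\le-\varepsilon_0$, and some discrepancy with $\|d\|\le\rho$ drives (1) from $x^\circ$ out of $\mathcal S$ under every input with values in $\mathcal U$.*
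4. *Any algorithm, possibly randomized, that decides whether $h=h^0$ with success probability at least $2/3$ on each instance needs at least $\frac13\mathrm e^{(n-2)/8}$ queries in the worst case.*

*Proof.* We construct a system whose worst-case endpoints fill a sphere. We then hide a bump near one of them, which is a standard device in oracle complexity [21].

*Step 1: Construction.* Choose $\theta_1\in(T^*,T)$ at which $Z$ exists and $\kappa Z(\theta_1)>1$. Let $\alpha=\ell_-+\iota$ and $\beta=\ell_+-\iota$, and let $\tilde Z$ solve (8) with $\alpha,\beta$ in place of $\ell_-,\ell_+$. Choose $\iota>0$ small and $\tilde\kappa\in(0,\kappa)$ close to $\kappa$, so that $\alpha<\beta$ and $\tilde\kappa\tilde Z(\theta_1)>1$. Fix $r>0$ with $L_2r\le\iota$, and define:
$$Q_r(z)=\int_0^{\|z\|}[\min\{s,2r-s\}]_+\,{\rm d}s,\qquad\Phi(s)=\sqrt{s^2+\tilde\kappa^{-2}}-\tilde\kappa^{-1}.$$
The function $Q_r$ equals $\|z\|^2/2$ for $\|z\|\le r$ and $r^2$ for $\|z\|\ge2r$. Its gradient is 1-Lipschitz and has norm at most $r$. Furthermore, $\Phi\ge0$, $|\Phi'|\le1$, $0<\Phi''\le\tilde\kappa$ and $0\le s\Phi'-\Phi\le1/\tilde\kappa$.

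For $x=(x_1,x_2,z)$ with $z\in\mathbb R^{n-2}$, let $g=I$, $k_{\rm b}=0$ and:
$$\begin{gathered}f=f_{\rm b}=\big(\Omega+\alpha x_1,\ \ \alpha x_2-L_2Q_r(z),\ \ \beta z\big),\\ h^0=\Phi(x_1)+x_2-\tilde\kappa Q_r(z)-c_0,\qquad h_{\rm b}=x_1-2,\end{gathered}$$
where $\Omega$ and $c_0$ are chosen below. The Jacobian of $f_{\rm b}$ is $L_2$-Lipschitz and within $\iota$ of $\operatorname{diag}(\alpha,\alpha,\beta I)$, so it obeys the prescribed bounds.

Let $x^\circ=(-\Omega\int_0^{\theta_1}\mathrm e^{-\alpha s}{\rm d}s,\,0,\,0)$. Below, $O(1)$ is uniform in $\Omega$ and $n$. Along admissibly perturbed trajectories from $x^\circ$ over $[0,T]$, we have $x_2,\|z\|=O(1)$ and:
$$x_1(\theta)=\Omega\int_{\theta_1}^\theta\mathrm e^{\alpha(\theta-s)}{\rm d}s+O(1).\tag{16}$$

*Step 2: The worst case leaves the subspace $z=0$.* Let $c_*$ be the minimum of $(h^0+c_0)(\phi^\delta(\theta,x^\circ))$ over $\theta\in[0,T]$ and admissible $\delta$. It is $O(1)$, as seen from $\Phi\ge0$ and the choice $\theta=\theta_1$, $\delta=0$.

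Replacing the $z$-component $\delta_z$ by $\|\delta_z\|e$, for any fixed unit vector $e$, preserves admissibility and does not decrease $\|z(s)\|$. Thus it does not increase the objective. Consequently, for every unit vector $e$ there is a minimizer whose $\delta_z$ is a nonnegative multiple of $e$, with final time $\theta_*$ and $z(\theta_*)=z_*e$. The numbers $c_*,\theta_*,z_*$ can be taken independent of $e$ and $n$. By (16) and $c_*=O(1)$, we have $\theta_*\to\theta_1$ as $\Omega\to\infty$.

We claim that $z_*>0$ for large $\Omega$. If $z_*=0$, then $z$ vanishes on $[0,\theta_*]$, and hence:
$$c_*\ge I_0(\theta_*),\qquad I_0(\theta)=-\rho\int_0^\theta\mathrm e^{\alpha s}{\rm d}s.\tag{17}$$
To find a better signal, let $\tilde Y(s)=\exp\int_s^{\theta_1}(\beta-\alpha+L_2\tilde Z)$ and $\zeta=\tilde Z\tilde Y$. Differentiation gives:
$$\zeta'=\beta\zeta+\rho\tilde Y,\qquad\big(\mathrm e^{\alpha(\theta_1-s)}\zeta\tilde Y\big)'=\mathrm e^{\alpha(\theta_1-s)}(\rho\tilde Y^2-L_2\zeta^2).$$
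For small $\varsigma>0$, apply $\delta=\rho\,(0,-\sqrt{1-\varsigma^2\tilde Y^2},\,\varsigma\tilde Ye)$ on $[0,\theta_1]$. Then $x_1(\theta_1)=0$ and $z=\varsigma\zeta e$, so the objective equals:
$$I_0(\theta_1)+\frac{\varsigma^2}2\Big(\int_0^{\theta_1}\mathrm e^{\alpha(\theta_1-s)}(\rho\tilde Y^2-L_2\zeta^2)\,{\rm d}s-\tilde\kappa\zeta(\theta_1)^2\Big)+O(\varsigma^4).$$
The expression in parentheses is $\tilde Z(\theta_1)(1-\tilde\kappa\tilde Z(\theta_1))<0$. Thus $c_*$ is below $I_0(\theta_1)$ by at least a positive amount independent of $\Omega$. For large $\Omega$ this contradicts (17), which proves the claim.

*Step 3: Hidden obstacles.* Let $r_*=z_*/5$, $\varepsilon_0=(\kappa-\tilde\kappa)r_*^2/2$, $c_0=c_*-\varepsilon_0$, and:
$$h^e=h^0-(\kappa-\tilde\kappa)\big(r_*^2-Q_{r_*}(z-z_*e)\big).$$
The gradients of $h^0$ and $h^e$ are $\kappa$-Lipschitz, their norms lie between $1$ and some $\Lambda=O(1)$, and they agree at $x^\circ$.

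To check Assumption 2, take $\eta=\gamma_{\rm b}=1$. Where $-1\le h_{\rm b}\le0$, we have $\mathcal Dh_{\rm b}=\Omega+O(1)$. Now let $h$ be $h^0$ or $h^e$. Where $-1\le h\le0$ and $h_{\rm b}\ge-1$, we have $x_1\ge1$ and $x_2=-\Phi(x_1)+O(1)$. Since $\nabla_zh$ vanishes unless $\|z\|=O(1)$, it follows that:
$$\mathcal Dh=\Omega\Phi'(x_1)+\alpha\big(x_1\Phi'(x_1)-\Phi(x_1)\big)+O(1)\ge\Omega\Phi'(1)+O(1).$$
Hence Assumption 2 holds for large $\Omega$. By (16), so does $H_{\rm b}(0,T,x^\circ)\ge\varepsilon_0$. Fixing such an $\Omega$ proves the first two statements.

At the endpoint of the minimizer with direction $e$, we have $h^e=\varepsilon_0-2\varepsilon_0=-\varepsilon_0$. Let $\mathcal U$ be the ball about the origin with radius $\bar u>0$, where $\Lambda TE\bar u<\varepsilon_0$. Any input moves this endpoint by at most $TE\bar u$, so the endpoint remains unsafe. This proves the third statement.

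*Step 4: Counting queries.* Consider the unit vectors with entries $\pm1/\sqrt{n-2}$. By Hoeffding's inequality, at most a fraction $\mathrm e^{-(n-2)/8}$ of them have inner product above $1/2$ with a given one. Greedy selection therefore yields a set $\mathcal E$ of at least $\mathrm e^{(n-2)/8}$ such vectors with pairwise distances at least one. The closed supports of $h^e-h^0$, $e\in\mathcal E$, are then disjoint.

Suppose an algorithm makes at most $N_{\rm q}$ queries. When it runs on $h^0$, some support is queried with probability at most $N_{\rm q}/|\mathcal E|$. Outside this event, its runs on $h^0$ and on the corresponding $h^e$ coincide. The two success probabilities therefore require $N_{\rm q}/|\mathcal E|\ge1/3$. ∎

**Remark 3.** For $T<T^*$, Theorem 3 distinguishes $\mathcal H\ge\varepsilon_0$ from $\mathcal H\le-\varepsilon_0$ with a number of queries independent of $n$. For $T>T^*$, the same task may require exponentially many. The lower bound is not specific to backup set methods, since no controller can save the unsafe instances. It is a worst-case statement: particular systems may remain easy beyond $T^*$. The case $T=T^*$ is not addressed.

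## IV. CONCLUSIONS

Given Lipschitz backup dynamics and a robust backup set, worst-case backup flows lead to feasible, input constrained controllers that keep the full order system exactly safe. Under smoothness bounds and below an explicit Riccati threshold, these controllers can be implemented with a dimension-independent number of predictions. For constant discrepancy bounds and distinct expansion rates, we showed that the threshold is sharp in the worst case. The analysis assumes continuous-time feedback and exact solutions of the prediction equations. Accounting for integration errors and for discrepancy sets other than balls remains for future work.

## APPENDIX

*Proof of Lemma 1.* The functions in (5) and (6) are absolutely continuous. Denote the one under consideration by $w$, and take $t>0$ at which $w$ and $x$ are differentiable and (1) holds. Let $\delta$ be a minimizer at time $t$, with gradient $a$. Let $\delta_0=-\rho(t)a/\|a\|$, or $\delta_0=0$ if $a=0$.

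For small $r>0$, start the perturbed backup system from $x(t-r)$, apply $\delta_0$ for time $r$, and then apply $\delta$. This signal is admissible at time $t-r$, because $\rho$ is nonincreasing. After the first phase, the state is:
$$x_r=x(t)-r(v+d-\delta_0)+o(r).$$
In the case of (5), this gives:
$$w(t-r)\le h(\phi^\delta(\tau-t,x_r))=w(t)-r\big(a^\top v+a^\top d+\rho(t)\|a\|\big)+o(r).$$
Dividing by $r$, letting $r\to0$, and using $a^\top d\ge-\|a\|\|d\|$ proves (5).

In the case of (6), we have $w(t-r)\le h(\phi^\delta(T-r,x_r))$. For $r\le t$, the bound $\|\delta(s)\|\le\rho(T)$ holds on $[T-r,T]$. Therefore:
$$h(\phi^\delta(T-r,x_r))\le h(\phi^\delta(T,x_r))-r\,\mathcal Dh(y)+o(r).$$
Expanding $h(\phi^\delta(T,x_r))$ as before proves (6). ∎

*Proof of Lemma 2.* We first estimate the backward pass. Let $\tilde p=\mathrm e^{-\ell_-(\theta-s)}p$ and $M=Df_{\rm b}(\xi)^\top-\ell_-I$. Then $-\tilde p'=M\tilde p$, $\|M\|\le2L_1$, and $0\le z^\top Mz\le\omega\|z\|^2$. In particular, $\|\tilde p\|$ is nondecreasing backward in time. Thus $\pi=\Pi(\tilde p)$ satisfies, almost everywhere:
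$$-\pi'=M\pi-\chi\pi,$$
where $\chi=0$ if $\|\pi\|<1$, and $\chi=\pi^\top M\pi\ge0$ if $\|\pi\|=1$. In both cases $\|\pi'\|\le2L_1$.

Let $\pi_1,\pi_2$ be two such functions, along trajectories $\xi_1,\xi_2$. Since both lie in the unit ball, $\chi_1\pi_1^\top(\pi_1-\pi_2)\ge0$ and $\chi_2\pi_2^\top(\pi_2-\pi_1)\ge0$. Differentiating $\|\pi_1-\pi_2\|^2$ and dropping these terms yields:
$$-\|\pi_1-\pi_2\|'\le\omega\|\pi_1-\pi_2\|+L_2\|\xi_1-\xi_2\|.\tag{18}$$

Next, we prove contraction. Let $Y(s)=\exp\int_s^\theta(\omega+L_2Z_q)$, so that $1\le Y\le\bar Y$, $Y(\theta)=1$ and:
$$(Z_qY)'=\ell_+Z_qY+\rho Y/q,\qquad-Y'=\omega Y+L_2Z_qY.\tag{19}$$
Use the complete metric induced by $\|\nu\|_Y=\max_s\|\nu(s)\|/Y(s)$, and let $D=\|\nu_1-\nu_2\|_Y$. Since $\rho(t+s)\le\rho(s)$, we have $\|\xi_1-\xi_2\|'\le\ell_+\|\xi_1-\xi_2\|+\rho DY$. Comparison with the first equation of (19) gives:
$$\|\xi_1-\xi_2\|\le qDZ_qY\le qD\bar Y/\kappa.\tag{20}$$
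Because $\Pi$ is 1-Lipschitz, the updates differ at $s=\theta$ by at most $\kappa qDZ_q(\theta)\le qD$. Comparing (18) with the second equation of (19) gives $\|\Sigma\nu_1-\Sigma\nu_2\|_Y\le qD$. Hence there is a unique fixed point $\nu^*$.

We turn to the outputs. Grönwall's inequality gives $\|\xi'\|\le C_1$, $\|\nabla h(\xi)\|\le C_2$ and $\|p\|\le EC_2$. If two trajectories are uniformly within $D'$ of each other, their value outputs differ by at most $C_2D'$, and their gradient outputs by at most $E(\kappa+L_2TEC_2)D'$. The sum of these bounds is $C_3D'$. The last sweep uses an input within $q^{N_{\rm s}-1}$ of $\nu^*$, since $\|\nu^*\|_Y\le1$. By (20), its total output error is at most:
$$C_3\bar Yq^{N_{\rm s}}/\kappa.\tag{21}$$

Finally, compare horizons $\theta$ and $\theta+r\le T$. Let $\nu$ be the fixed point for $\theta+r$, restricted to $[0,\theta]$, and let $\Sigma$ refer to the horizon $\theta$. The functions $\nu$ and $\Sigma\nu$ solve the projected equation along the same trajectory. At $s=\theta$ they differ by at most $(2L_1+\kappa C_1)r$. By (18) and $\mathrm e^{\omega(\theta-s)}\le Y(s)$, the same bound holds for $\|\nu-\Sigma\nu\|_Y$. Therefore:
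$$\|\nu-\nu^*\|_Y\le(2L_1+\kappa C_1)r/(1-q).$$
By (20), the outputs of $\nu$ and $\nu^*$ at horizon $\theta$ differ by at most $C_3\bar Y/\kappa$ times this quantity.

Extending the horizon of $\nu$ back to $\theta+r$ changes the value by at most $C_1C_2r$, and the gradient by at most $E(\kappa C_1+L_1EC_2)r$. These sum to at most $(C_1C_3+L_1E^2C_2)r$. Thus $\hat H$ and $\hat a$ are Lipschitz in $\theta$. Adding these two horizon errors for $r\le\Delta$ to (21) gives (12). ∎

*Proof of Lemma 3.* The signal $-\rho(t+s)\nu^*(s)$ is admissible, so $H\le\hat H$.

First, suppose $|H|\le\eta$. Let $\delta$ be any minimizer, and let $p$ solve the backward equation in (11) along its trajectory. Pontryagin's principle for free endpoints [22] states that $\delta(s)$ minimizes $p(s)^\top\delta$ over the admissible ball for almost every $s$. Since $\|p(\theta)\|\ge1$, we have $\|\tilde p\|\ge1$ throughout. Hence $\delta=-\rho(t+s)\Pi(\tilde p)$ almost everywhere, and $\Pi(\tilde p)$ is a fixed point of $\Sigma$. Uniqueness gives $H=\hat H$ and $a=p(0)=\hat a$.

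Second, suppose $|\hat H|\le\eta$. Let $\xi$ be the trajectory of the fixed point $\nu$, and let $J=Df_{\rm b}(\xi)$. Then $\nu=p/\|p\|$, so:
$$\nu'=-J^\top\nu+\ell\nu,\qquad\ell=\nu^\top J\nu\ge\ell_-.$$
Let $R$ solve the differential equation in (8) from a positive initial value small enough that $0<\kappa R\le1$ on $[0,T]$. For any admissible $\delta$, let $z=\phi^\delta(\cdot,x)-\xi$ and $b=\delta+\rho(t+s)\nu$. Admissibility implies $\nu^\top b\ge0$ and $\|b\|^2\le2\rho(s)\nu^\top b$. Young's inequality then gives:
$$z^\top b\le R\,\nu^\top b+\rho\|z\|^2/(2R).$$
By Assumption 3:
$$(\nu^\top z)'\ge\ell\,\nu^\top z-\tfrac12L_2\|z\|^2+\nu^\top b,\qquad(\tfrac12\|z\|^2)'\le\ell_+\|z\|^2+z^\top b.$$
Let $\psi=R\,\nu^\top z-\|z\|^2/2$ and $\Gamma=\rho/R+2\ell_++L_2R$, so that $R'=(\Gamma-\ell_-)R$. Combining the last three inequalities yields:
$$\psi'\ge(\Gamma+\ell-\ell_-)R\,\nu^\top z-\tfrac12\Gamma\|z\|^2\ge(\Gamma+\ell-\ell_-)\psi.$$
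Since $\psi(0)=0$, we obtain $\psi\ge0$. At $s=\theta$, the gradient of $h$ is a multiple of $\nu$ with coefficient at least one. Therefore:
$$h(\phi^\delta(\theta,x))-\hat H\ge\|\nabla h(\xi(\theta))\|\,\nu^\top z-\tfrac\kappa2\|z\|^2\ge\tfrac12(1/R-\kappa)\|z\|^2\ge0.$$
Thus $H=\hat H$ in this case too.

It remains to exclude $H<-\eta$ together with $\hat H>\eta$. For fixed $(t,x)$, the set of $\theta\in[0,T]$ where this occurs is relatively open, by continuity. By the two cases above, it equals $\{\theta:H\le-\eta,\ \hat H\ge\eta\}$, so it is also closed. It does not contain $\theta=0$, where $H=\hat H=h(x)$. Hence it is empty. ∎
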